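# The mean curve and the minimax rates of functional mixture regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In functional mixture regression (FMR), each latent group has its own regression function and error variance, and its intercept is the integral of that function against the mean curve of the predictor. We ask whether the mean curve affects how well the groups can be learned. We assume a fully observed Gaussian predictor, normal errors, regression functions in an $L^2$ ball, and proportions and variances bounded away from zero and infinity. In the prediction norm, we determine the minimax rates for detecting any fixed number of groups and for estimating 2 groups that may be arbitrarily close. The bounds match up to constants for each predictor distribution, and our procedures do not need to know that distribution. The estimation rate is $n^{-1/6}$ when the mean lies in the Cameron–Martin space of the predictor, however slowly the eigenvalues decay. With polynomially decaying eigenvalues held fixed, roughening the mean produces every power rate between $n^{-1/6}$ and $n^{-1/12}$, with a plateau at $n^{-1/10}$.

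*Keywords*: Cameron–Martin space; Cumulants; Functional linear model; Functional principal components; Minimax rate; Mixture regression.

## 1. INTRODUCTION

The functional linear model (FLM) relates a scalar response $Y$ to a random curve $X$ through a single regression function. Yao and others (2011) introduced FMR, in which a subject falls in group $k$ with probability $\pi_k$ and then satisfies

$$Y=\int_{\mathcal T}\beta_k(t)X(t)\,dt+\sigma_k e,\qquad e\sim N(0,1),\quad k=1,\dots,K. \tag{1.1}$$

Expanding $X$ about its mean $\mu$ gives a mixture regression on functional principal component (FPC) scores, with intercepts $\int\beta_k\mu$. They fitted these intercepts as free parameters and proved consistency for a fixed number of FPCs. Wang and others (2023) later obtained consistent order selection and a minimax rate in a reproducing kernel framework. That rate is expressed through the covariance, the kernel and the number of groups.

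The mean curve appears in neither conclusion. This is to be expected in an FLM, where estimating a free intercept adds an error of only $n^{-1/2}$. We show that in FMR, once groups are allowed to be close, the mean curve changes the exponent of the rate.

The explanation starts from two known regimes for univariate mixtures. With 2 normal components of known variance, the locations have pointwise rate $n^{-1/4}$ at homogeneity and minimax rate $n^{-1/6}$ (Chen, 1995; Heinrich and Kahn, 2018; Wu and Yang, 2020). With unknown variances, a spread of locations can imitate a change of variance. The rates then become $n^{-1/8}$ (Chen and Chen, 2003; Ho and Nguyen, 2016) and $n^{-1/12}$ (Hardt and Price, 2015; see also Manole and Ho, 2020). For finite-dimensional mixture regression, the fast and slow regimes are distinguished by algebraic independence conditions, which either hold or fail (Ho and others, 2022; Do and others, 2025).

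A functional predictor can lie between these regimes. Even if no nonzero functional $\int gX$ is constant, some can be nearly constant, and groups that differ in such a direction nearly differ by an intercept. We quantify this effect and obtain matching upper and lower bounds, with no logarithmic gaps. To our knowledge, the resulting intermediate rates are new.

Section 2 describes the model, the procedures and the two theorems. Section 3 evaluates the rates for particular predictors, and Section 4 discusses their scope. The theorems are proved in the supplementary material that follows.

## 2. FUNCTIONAL MIXTURE REGRESSION WITHOUT SEPARATION

### 2.1 *Model and assumptions*

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal T)$; any separable Hilbert space would serve equally well. Let $G$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_m$. The standard deviation and the root mean square of $\langle g,X\rangle$ are

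$$\|g\|_G=\langle g,Gg\rangle^{1/2},\qquad \|g\|_X=\{\langle g,\mu\rangle^2+\|g\|_G^2\}^{1/2}.$$

We call $\|\cdot\|_X$ the prediction norm. Fix $K\ge2$ and a constant $L$ that is sufficiently large in terms of $K$. We assume the following.

**(A1)** $X$ is Gaussian and fully observed, with $E\|X\|^2\le1$ and $\lambda_1\ge1/L$.

**(A2)** Model (1.1) holds with $X$, $e$ and the group label independent. The parameter $\theta=(\pi_k,\beta_k,\sigma_k^2)_{k\le K}$ lies in the set $\Theta_K$ defined by $\pi_k\ge1/L$, $\|\beta_k\|\le L$ and $1/L\le\sigma_k^2\le L$.

Components may coincide. The set $\Theta_1$, defined in the same way, corresponds to the FLM. We observe $3n$ independent subjects, divided into 3 batches of size $n$, and write $\nu=n^{-1/2}$.

The rates are expressed through

$$r_j=\sup\{\|g\|_X:\ \|g\|\le1,\ \|g\|_X^{\,j-1}\|g\|_G\le\nu\},\quad j=2,3, \tag{2.1}$$

$$r_0^2=\nu+\max_{m\ge1}\min\{\lambda_m,(m/n)^{1/2}\}. \tag{2.2}$$

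The quantities in (2.1) are moduli of continuity in the spirit of Donoho and Liu (1991). They measure how large a nearly constant functional can be. The quantity $r_0$ is the cost of dimension. For large $n$,

$$\nu^{1/j}\le r_j\le1,\qquad r_2\le r_3,\qquad r_0^2\le2n^{-1/3}. \tag{2.3}$$

These follow from taking $g$ proportional to $\phi_1$, from $\|g\|_X\le\|g\|$, and from $\lambda_m\le1/m$.

### 2.2 *Cumulant representation*

For a function $u$, let $\kappa_{ij}(u;\theta)$ be the joint cumulant of $i\ge1$ copies of $Y$ and $j\ge0$ copies of $\langle u,X\rangle$. Write $\kappa_i=\kappa_{i0}$, and put

$$a_k=\langle\beta_k,\mu\rangle,\qquad v_k=\sigma_k^2+\|\beta_k\|_G^2,\qquad c_k=\langle\beta_k,Gu\rangle .$$

The pair $(Y,\langle u,X\rangle)$ is normal within each group, so

$$\sum_{i\ge1,\,j\ge0}\kappa_{ij}(u;\theta)\frac{t^is^j}{i!\,j!}=\log\sum_k\pi_k\exp(a_kt+v_kt^2/2+c_kts). \tag{2.4}$$

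If $Gu$ is close to $\mu$, then $c_k$ is close to $a_k$, and the mixed cumulants help to distinguish intercepts from variances. Their sampling error grows with $\|u\|_G$, so the choice of $u$ involves a trade-off.

Within a batch, let $\hat\mu$ and $\hat G$ be the sample mean and covariance, let $\hat s(u)^2=\langle u,\hat Gu\rangle$, and let $\hat\kappa_{ij}(u)$ be the empirical cumulant. Let $\tilde\kappa_{ij}(u;\theta)$ be given by (2.4) with $(\hat\mu,\hat G)$ in place of $(\mu,G)$. With the conventions $0/0=0$ and $0^0=1$, define

$$D_{ij}(u;\theta)=|\hat\kappa_{ij}(u)-\tilde\kappa_{ij}(u;\theta)|\big/\hat s(u)^j .$$

### 2.3 *Estimation and testing procedures*

*Batch 1.* Let $M$ be the number of sample eigenvalues with $\hat\lambda_m>(m/n)^{1/2}$, and let $V$ be the span of the first $M$ sample eigenfunctions. To produce approximate solutions of $Gu=\mu$, we use averaged stochastic approximation (e.g., Bach and Moulines, 2013). Put $X_t^+=(X_{2t}+X_{2t-1})/2$ and $X_t^-=(X_{2t}-X_{2t-1})/\sqrt2$. Starting from $g_1=0$, set

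$$g_{t+1}=g_t+I_t/12,\qquad I_t=X_t^+-\langle g_t,X_t^-\rangle X_t^- .$$

The candidate directions are $\bar g_T=T^{-1}\sum_{t\le T}g_t$, for the powers of two $T\le n/2$.

*Batch 2.* For $j=2,3$, let $u_j$ be the candidate that minimizes

$$\hat\Gamma_j(u)=\|\hat\mu-\hat Gu\|+\{\nu\hat s(u)\}^{1/j}.$$

When $K=2$, also define $Q_2(\theta)=\sup_{u\in V}\{D_{11}(u;\theta)+D_{22}(u;\theta)\}$. A minimizer of $Q_2$ over $\Theta_2$ is the pilot estimate, and $u_1$ is the difference of its two regression functions.

*Batch 3.* When $K=2$, let $Q_3(\theta)$ be the maximum of $D_{ij}(u_l;\theta)$ over $1\le l\le3$, $1\le i\le6$ and $0\le j\le3$. Our estimator is

$$\hat\theta=\arg\min_{\theta\in\Theta_2}\{n^{1/3}Q_2(\theta)+n^{1/2}Q_3(\theta)\}. \tag{2.5}$$

Both minimizations over $\Theta_2$ are taken over a countable dense subset, to within $1/n$.

For any $K$, we reject the FLM for large values of

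$$\Lambda=\Big(\frac n{M+1}\Big)^{1/2}\sup_{u\in V}\frac{|\hat\kappa_{22}(u)|}{\hat s(u)^2}+n^{1/2}\frac{|\hat\kappa_{21}(u_2)|}{\hat s(u_2)}+n^{1/2}\max_{3\le i\le2K}|\hat\kappa_i|. \tag{2.6}$$

The first term uses batch 2 and the others use batch 3.

### 2.4 *Theoretical results*

For $K=2$, the loss is $\ell(\theta',\theta)=\min_\varpi\max_k\|\beta'_{\varpi(k)}-\beta_k\|_X$, where $\varpi$ ranges over permutations.

**Theorem 1** Assume (A1) and (A2) with $K=2$, and put

$$\varepsilon_n=\min\{r_3,\ \max(r_2,n^{-1/10}),\ n^{-1/12}\}. \tag{2.7}$$

For each $\alpha\in(0,1/2)$ there are positive $c$, $C$ and $n_0$, depending only on $\alpha$ and $L$, such that for $n\ge n_0$,

$$\sup_{\theta\in\Theta_2}P_\theta\{\ell(\hat\theta,\theta)>C\varepsilon_n\}\le\alpha,\qquad \inf_{\check\theta}\sup_{\theta\in\Theta_2}P_\theta\{\ell(\check\theta,\theta)\ge c\varepsilon_n\}\ge\tfrac12-\alpha .$$

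The infimum is over all estimators, including those that use $\mu$ and $G$.

The risk of a test at separation $\rho$ is the sum of its largest type I error over $\Theta_1$ and its largest type II error over $\{\theta\in\Theta_K:\max_{k,l}\|\beta_k-\beta_l\|_X\ge\rho\}$.

**Theorem 2** Assume (A1) and (A2) with fixed $K\ge2$, and put

$$\rho_n=r_0+\min\{r_2,\ n^{-1/(4K)}\}. \tag{2.8}$$

For each $\alpha\in(0,1/2)$ there are positive $c$, $C$, $n_0$ and a critical value, all depending only on $\alpha$, $K$ and $L$, such that the following holds for $n\ge n_0$. The test based on (2.6) has risk at most $\alpha$ at separation $C\rho_n$. Every test, even one that uses $\mu$ and $G$, has risk at least $1-\alpha$ at separation $c\rho_n$.

## 3. APPLICATIONS

### 3.1 *Mean curves of varying roughness*

In this section the predictor distribution is fixed, and constants may depend on it. Suppose first that $\mu$ lies in the Cameron–Martin space, which is the range of $G^{1/2}$. Then $\|g\|_X\asymp\|g\|_G$, so $r_j\asymp n^{-1/(2j)}$. We label this case $\gamma=0$.

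Now suppose that the $\phi_m$ are complete and that, for some $\zeta>1$ and $\gamma>0$,

$$\lambda_m\asymp m^{-\zeta},\qquad\langle\mu,\phi_m\rangle^2\asymp m^{-1-\zeta/(1+\gamma)}. \tag{3.1}$$

A larger $\gamma$ means a rougher mean curve. We claim that $r_j\asymp n^{-1/(2j+2\gamma)}$.

For $0<x\le1$, splitting the sum at $m=x^{-1/\zeta}$ gives

$$F(x)=\sum_m\frac{\langle\mu,\phi_m\rangle^2}{\lambda_m+x}\asymp x^{-\gamma/(1+\gamma)}.$$

If $0<\|g\|\le1$ and $x=\|g\|_G^2$, the Cauchy–Schwarz inequality gives $\langle g,\mu\rangle^2\le2xF(x)$. Hence $\|g\|_X^{1+\gamma}=O(\|g\|_G)$, and $r_j^{j+\gamma}=O(\nu)$. Conversely, $g=\{x/F(x)\}^{1/2}(G+x)^{-1}\mu$ satisfies $\|g\|\le1$, $\|g\|_G^2\le x$ and $\langle g,\mu\rangle^2=xF(x)$. It is feasible in (2.1) when $x$ is a small multiple of $\nu^{(2+2\gamma)/(j+\gamma)}$, which proves the claim.

Theorem 1 therefore has four regimes.

| Roughness of the mean | Minimax rate for 2 groups |
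|---|---|
| $0\le\gamma\le2$ | $n^{-1/(6+2\gamma)}$ |
| $2\le\gamma\le3$ | $n^{-1/10}$ |
| $3\le\gamma\le4$ | $n^{-1/(4+2\gamma)}$ |
| $\gamma\ge4$ | $n^{-1/12}$ |

When $\lambda_m\asymp m^{-\zeta}$, the detection rate of Theorem 2 is

$$\rho_n\asymp n^{-\zeta/(4\zeta+2)}+n^{-1/\min(4+2\gamma,\,4K)}.$$

Under (3.1), the projection of $X$ on any fixed number of eigenfunctions has a nonsingular covariance and thus $\gamma=0$. An analysis with a fixed number of FPCs therefore cannot reveal the intermediate rates.

The series $F(0)$ is familiar in other roles. It governs prediction at a fixed curve in the FLM (Cai and Hall, 2006). Applied to a difference of means, its divergence makes perfect classification possible (Delaigle and Hall, 2012). Here the mean is common to all groups, and divergence makes them harder to distinguish.

### 3.2 *Brownian predictors and free intercepts*

Let $2X$ be a Brownian motion on $[0,1]$, so that $\zeta=2$. If it starts at 0, then $\gamma=0$, and the estimation and detection rates are $n^{-1/6}$ and $n^{-1/5}$. If it starts at 1, then $\langle\mu,\phi_m\rangle^2\asymp m^{-2}$ and $\gamma=1$. The rates become $n^{-1/8}$ and $n^{-1/6}$, although the FPC scores have exactly the same distribution.

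Adding bounded free intercepts to (1.1) amounts to using the predictor $(X,1)/\sqrt2$ in $L^2(\mathcal T)\oplus\mathbb R$, after adjusting $L$. The choice $g=(0,1)$ gives $r_j\ge2^{-1/2}$. The rates are then $n^{-1/12}$ and $n^{-1/(4K)}$ for every predictor satisfying (A1). For a Cameron–Martin mean, releasing the constraint $a_k=\langle\beta_k,\mu\rangle$ thus raises the worst-case sample size for estimation accuracy $\varepsilon$ from order $\varepsilon^{-6}$ to order $\varepsilon^{-12}$.

## 4. CONCLUDING REMARKS

The worst-case difficulty of FMR is not determined by the covariance of the predictor. For estimating 2 groups, dimension alone never costs more than the parametric mixture rate $n^{-1/6}$. Any further loss is due to nearly constant functionals of $X$.

These are worst-case results, and they do not describe well-separated groups. The lower bounds carry over to curves measured with independent noise, whereas our upper bounds use complete Gaussian curves. The procedures establish attainability. We make no claim about their computational cost or about the optimality of maximum likelihood. The estimation rate for $K\ge3$ is left open.

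## SUPPLEMENTARY MATERIAL

### S1. TECHNICAL CONVENTIONS

All $O_p$ statements are uniform under (A1) and (A2). Constants in $\lesssim$ depend only on $K$, $L$, $\alpha$ and the constants in the stated hypotheses. For two parameters $\theta$ and $\theta'$, $\Delta$ denotes the value of a quantity at $\theta$ minus its value at $\theta'$. A bar over a group parameter denotes its average under $\pi$.

We use the following result of Kalai and others (2010): a nontrivial linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros. Pointwise limits cannot create sign changes, so any linear combination of $m$ normal densities changes sign at most $2(m-1)$ times. We combine this with an elementary fact.

**(Z)** A continuous function with at most $s$ sign changes and vanishing moments of orders $0,\dots,s$ is zero.

To see (Z), integrate the function against a polynomial with the same sign changes.

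For $K=2$ we use coordinates close to those of Pearson (1894) and Hardt and Price (2015). Put $\eta_1=(\pi_2/\pi_1)^{1/2}$, $\eta_2=-(\pi_1/\pi_2)^{1/2}$ and $z=\eta_1+\eta_2$. Then $|z|\le L^{1/2}$ and $\eta_{1,2}=\{z\pm(z^2+4)^{1/2}\}/2$. Write

$$\beta_k=\bar\beta+\eta_k\delta,\qquad v_k=\bar v+\eta_kW,$$

$$A=\langle\delta,\mu\rangle,\qquad B=\langle\delta,Gu\rangle,\qquad q=Az,\qquad p=W+A^2z .$$

Here $\|\delta\|\le L$. Relabeling the groups changes the signs of $\delta,z,A,B,W,p$ and leaves $q$ unchanged.

Under $\pi$, the first 5 cumulants of $\eta$ are $0,\,1,\,z,\,z^2-2,\,z^3-8z$. Substituting $At+Wt^2/2+Bts$ into its cumulant generating function, we obtain from (2.4)

$$\begin{aligned}\kappa_3&=3Ap-2A^2q,\qquad\kappa_4=3p^2-2A^2q^2-2A^4,\\ \kappa_5&=15p^2q-20Apq^2-20A^3p+6A^2q^3+12A^4q,\end{aligned} \tag{S.1}$$

$$\kappa_{21}=2AB,\qquad\kappa_{22}=2B^2,\qquad\kappa_{31}=3pB,\qquad\kappa_{33}=6zB^3. \tag{S.2}$$

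When $A=1$, (S.1) can be rewritten as

$$\begin{aligned}\kappa_3&=z+3W,\qquad\kappa_4=\kappa_3^2-2-6W^2,\\ \kappa_5&=\kappa_3(\kappa_3^2-8-18W^2)+W(\kappa_3^2+4+18W^2).\end{aligned} \tag{S.3}$$

For a pair of parameters, define

$$d=\big|\Delta|A|\big|+|\Delta q|,\qquad S=\max(|A|,|A'|,|p|^{1/2},|p'|^{1/2}).$$

Then $d\lesssim|A|+|A'|\lesssim S\lesssim1$.

### S2. AUXILIARY LEMMAS

Almost surely $V$ is orthogonal to the kernel of $G$, so $\|\cdot\|_G$ is a norm on $V$. Let $\Pi$ be the projection onto $V$ with respect to $\langle\cdot,G\,\cdot\rangle$.

**Lemma 1**

(a) We have $\{(M+1)/n\}^{1/2}=O_p(r_0^2)$ and $\sup_{\|g\|\le1}\|g-\Pi g\|_G=O_p(r_0)$.

(b) Let $u$ be independent of a batch, with $\|u\|_G=1$. For fixed $i,j$ and true parameter $\theta$, each of the following is $O_p(\nu)$:

$$|\hat s(u)-1|,\qquad|\hat\kappa_{ij}(u)-\kappa_{ij}(u;\theta)|,\qquad\sup_{\theta'\in\Theta_K}|\tilde\kappa_{ij}(u;\theta')-\kappa_{ij}(u;\theta')|.$$

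(c) In batch 2, for $i,j\le2$, the suprema of these quantities over $\{u\in V:\|u\|_G=1\}$ are $O_p[\{(M+1)/n\}^{1/2}]$.

*Proof.* Gaussian moment formulas give

$$E\{\langle u,X-\mu\rangle^2\|X-\mu\|^2\}=\|u\|_G^2\operatorname{tr}G+2\|Gu\|^2\le3\|u\|_G^2. \tag{S.4}$$

Consequently,

$$E\|\hat\mu-\mu\|^2+E\|\hat G-G\|_{\rm op}^2\lesssim\nu^2,\qquad E\|(\hat G-G)u\|^2\lesssim\nu^2\|u\|_G^2. \tag{S.5}$$

(a) If $M\ge1$, then $(M/n)^{1/2}<\hat\lambda_M\le\lambda_M+\|\hat G-G\|_{\rm op}$. Thus $(M/n)^{1/2}\le\min\{\lambda_M,(M/n)^{1/2}\}+O_p(\nu)$, which gives the first claim. If $P$ is the $L^2$ projection onto $V$ and $\|g\|\le1$, then

$$\|g-\Pi g\|_G^2\le\|g-Pg\|_G^2\le\hat\lambda_{M+1}+\|\hat G-G\|_{\rm op}=O_p(r_0^2).$$

(b) Cumulants are polynomials in the moments of $Y$ and $Z_u=\langle u,X-\mu\rangle$, and these moments are uniformly bounded. Chebyshev's inequality handles the first two quantities. For the third, $\kappa_{ij}$ is a polynomial in the bounded variables $\pi_k,a_k,v_k,c_k$. By (S.5), substituting $(\hat\mu,\hat G)$ changes these variables by $O_p(\nu)$, uniformly in $\theta'$.

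(c) Condition on batch 1. By (a) and (2.3), we may assume $M\lesssim n^{1/3}$. Summing (S.5) over a $\|\cdot\|_G$-orthonormal basis of $V$ handles the third quantity.

For the other two, it suffices to control the empirical means of $Y^iZ_u^j$ for $0\le i\le2$ and $j=1,2$. These are linear or quadratic in $u$. Up to a factor 2, it is therefore enough to consider a $1/4$-net of the unit sphere with at most $9^M$ points.

Replace $Y$ by $Y_0=Y1(|Y|\le\log n)$. With probability tending to 1 the sample is unchanged, and the expectations change by $o(\nu)$. For $l\ge2$, the Cauchy–Schwarz inequality gives

$$E|Y_0^iZ_u^j|^l\lesssim l!\,(4\log^2n)^{l-2}.$$

Bernstein's inequality and a union bound give a deviation of order $\{(M+1)/n\}^{1/2}+(M+1)(\log^2n)/n$, in which the first term dominates. ∎

**Lemma 2** Let $j\in\{2,3\}$ and suppose $r_j\le1/\log n$. Then $\|\mu-Gu_j\|=O_p(r_j)$ and $\nu\|u_j\|_G=O_p(r_j^j)$.

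*Proof.* Put $r=r_j$ and $N=r^j/\nu\ge1$. Every $g$ satisfies

$$|\langle g,\mu\rangle|\le\|g\|_X\le\max(r\|g\|,N\|g\|_G). \tag{S.6}$$

Indeed, a counterexample rescaled to $\|g\|_X=r$ would satisfy both constraints in (2.1) strictly. Enlarging it slightly would contradict the definition of $r$.

Since $N^2/r^2=nr^{2j-2}\in[1,n/2]$, some candidate has $T\le N^2/r^2<2T$. Given the past, $I_t$ has mean $\mu-Gg_t$, and by (S.4) its mean squared norm is at most $2+6\|g_t\|_G^2$. By (S.6),

$$\langle g_t,\mu\rangle\le r\|g_t\|+N^2+\|g_t\|_G^2/4.$$

Put $x_t=E\|g_t\|^2$ and $y_t=E\|g_t\|_G^2$. Expanding $\|g_{t+1}\|^2$ gives

$$x_{t+1}+y_t/12\le x_t+r x_t^{1/2}/6+N^2/4 .$$

Let $x_*=\max_{t\le T+1}x_t$. By summation, both $x_*$ and $\sum_{t\le T}y_t/12$ are at most $Trx_*^{1/2}/6+TN^2/4$. Hence $x_*\lesssim T^2r^2$ and

$$E\|\bar g_T\|_G^2\le T^{-1}\sum_{t\le T}y_t\lesssim N^2.$$

Moreover,

$$\mu-G\bar g_T=\frac{12\,g_{T+1}}T-\frac1T\sum_{t\le T}\{I_t-(\mu-Gg_t)\}.$$

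The summands are martingale differences, so $E\|\mu-G\bar g_T\|^2\lesssim r^2+N^2/T\lesssim r^2$. This candidate therefore satisfies both conclusions.

It remains to account for selection among at most $\log_2n$ candidates. By Chebyshev's inequality and (S.5), with probability tending to 1 all candidates satisfy $\|u\|_G/2\le\hat s(u)\le2\|u\|_G$ and

$$\|(\hat\mu-\hat Gu)-(\mu-Gu)\|\le\nu(1+\|u\|_G)\log n. \tag{S.7}$$

Since $\nu\log n\le r^j\log n\le r$, we get $\hat\Gamma_j(u_j)\le\hat\Gamma_j(\bar g_T)=O_p(r)$. This gives $\nu\|u_j\|_G=O_p(r^j)$. Applying (S.7) to $u_j$ then gives the other conclusion. ∎

The next lemma concerns the marginal distribution of $Y$. Part (b) is essentially due to Hardt and Price (2015), and we prove the form that we need.

**Lemma 3**

(a) If $\theta\in\Theta_K$ and $|\kappa_i|\lesssim\nu$ for $3\le i\le2K$, then $\max_k|a_k-\bar a|\lesssim\nu^{1/(2K)}$.

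(b) If $\theta,\theta'\in\Theta_2$ and $|\Delta\kappa_i|\lesssim\nu$ for $3\le i\le6$, then $d\lesssim\nu^{1/6}$.

(c) Under the hypotheses of (b), $d\lesssim\big|\Delta|A|\big|+\min(\nu/S^4,\nu^{1/5})$.

*Proof.* (a) Put $S_0=\max_k\max(|a_k-\bar a|,|v_k-\bar v|^{1/2})\lesssim1$. For $i\ge3$, $\kappa_i$ depends only on the weights and the centered parameters, and it is homogeneous of degree $i$ when variances are given degree 2.

On the compact set where $S_0=1$, the cumulants $\kappa_3,\dots,\kappa_{2K}$ cannot all vanish. Otherwise, after adding a large common variance, the mixture would share $2K$ moments with a normal density. Their difference has at most $2K$ sign changes, so it is zero by (Z). This contradicts the identifiability of normal mixtures. Compactness and rescaling give $\max_{3\le i\le 2K}|\kappa_i|\gtrsim S_0^{2K}$.

(b) We may assume $S>0$. The map $x=(A,W,z)\mapsto(A/S,W/S^2,z)$ divides $\kappa_i$ by $S^i$ and $d$ by $S$. It suffices to prove $d\lesssim\sum_{i=3}^6|\Delta\kappa_i|$ on the compact set of pairs with $S=1$ and $|z|,|z'|\le L^{1/2}$. Rescaling then gives $d\lesssim\nu/S^5$, and $d\lesssim S$ gives $d^6\lesssim\nu$.

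Let $f_x$ be the density of $\sum_k\pi_kN(A\eta_k,\ v_0-A^2+W\eta_k)$, for a large constant $v_0$. It has mean 0 and variance $v_0$. If the inequality fails, there are pairs $(x_m,x_m')\to(x,x')$ along which $\sum_{i=3}^6|\Delta\kappa_i|=o(d)$. By (Z), $f_x=f_{x'}$. Since $S=1$, this mixture has 2 distinct components, and after relabeling we have $x'=x$.

Along a subsequence, $(f_{x_m}-f_{x_m'})/|x_m-x_m'|$ converges pointwise to a derivative $\dot f$ of $f_x$ in a unit direction. This limit has at most 6 sign changes. Its moments through order 6 vanish because $d\lesssim|x_m-x_m'|$. Thus $\dot f=0$.

Two distinct normal densities are linearly independent over the polynomials. The derivatives of the weights, means and variances must therefore all vanish. This forces $\dot z=\dot A=\dot W=0$, a contradiction.

(c) Relabel so that $A,A'\ge0$. We show that when $S=1$,

$$|\Delta q|\lesssim|\Delta A|+\sum_{i=3}^5|\Delta\kappa_i|. \tag{S.8}$$

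If not, take a convergent sequence of pairs along which the right side is $o(|\Delta q|)$. The two limits share $(A,\kappa_3,\kappa_4,\kappa_5)$.

Suppose the limiting $A$ is positive. After rescaling to $A=1$, the second equation in (S.3) gives $W^2$. The third then gives $W$ on division by $\kappa_3^2+4+18W^2\ge4$, and the first gives $z$. So $q$ is a smooth function of $(A,\kappa_3,\kappa_4,\kappa_5)$ near the limit, a contradiction.

Suppose the limiting $A$ is zero. Then in the limit $q=q'=0$ and $|p|=|p'|=1$. After relabeling, both sequences tend to $(A,q,p)=(0,0,1)$. There the Jacobian of $(\kappa_3,\kappa_5,\kappa_4)$ is $\operatorname{diag}(3,15,6)$, and the inverse function theorem gives a contradiction.

Rescaling (S.8) yields the bound with $\nu/S^4$. This term is at most $\nu^{1/5}$ if $S\ge\nu^{1/5}$, and otherwise $d\lesssim S\le\nu^{1/5}$. ∎

The following inequality produces the first regime in Section 3.1. It allows the error in approximating $A$ by $B$ to be as large as the accuracy sought.

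**Lemma 4** Let $\theta,\theta'\in\Theta_2$ and $0<r\le1$, and suppose $|A-B|+|A'-B'|\lesssim r$.

(a) If $|\Delta(AB)|\lesssim r^2$, then $\big|\Delta|A|\big|\lesssim r$.

(b) Suppose $N=r^3/\nu\ge1$, $|\Delta\kappa_i|\lesssim\nu$ for $3\le i\le6$, and

$$|\Delta(AB)|+|\Delta(pB)|\lesssim N\nu,\qquad|\Delta(B^2)|\lesssim N^2\nu .$$

Then $d\lesssim r$.

*Proof.* (a) We have $|\Delta(A^2)|\lesssim r^2+r(|A|+|A'|)$. If $|A|+|A'|>r$, divide by this sum. Otherwise the claim is immediate.

(b) Relabel so that $A,A'\ge0$. By (a), $|\Delta A|\lesssim r$. If $A\le C_1r$ for a large constant $C_1$, then $d\lesssim A+A'\lesssim r$. We may therefore assume $A>C_1r$, so that $A',B,B'\in[A/2,2A]$. If $S^2\ge A$, Lemma 3(c) gives $d\lesssim r+\nu/A^2\lesssim r$. We may therefore also assume $|p|,|p'|\le A$.

Put $h=p/A$, $h_*=\max(|h|,|h'|)\le2$ and $\Omega=h_*|\Delta(A^2)|$. Since $h=pB/(AB)$, we have $|\Delta h|\lesssim r^3/A^2$. Taking differences in $\kappa_3=3A^2h-2A^2q$ gives

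$$A^2d\lesssim A^2r+\Omega. \tag{S.9}$$

There are three bounds on $\Delta(A^2)$:

$$|\Delta(A^2)|\lesssim Ar,\qquad|\Delta(A^2)|\lesssim N^2\nu,\qquad h_*^2|\Delta(A^2)|\lesssim\nu+A^3d+h_*r^3 .$$

The first follows from (a). The second follows from $A^2=(AB)^2/B^2$ and $N\ge1$. The third follows by taking differences in $\kappa_4=3A^2h^2-2A^2q^2-2A^4$.

Multiply the third bound by $|\Delta(A^2)|$. Use the second bound on the term containing $\nu$ and the first on the term containing $A^3d$. Since $N^2\nu^2=r^6$,

$$\Omega^2\lesssim r^6+A^4rd+\Omega r^3 .$$

Hence $\Omega\lesssim r^3+A^2(rd)^{1/2}$. Now (S.9) gives $d\lesssim r+(rd)^{1/2}$, and so $d\lesssim r$. ∎

For the lower bounds, a *template* is a finite list $(\pi_k,x_k,w_k)$ of probability weights and real numbers. Define homogeneous polynomials $P_l$ of degree $l$ by

$$\sum_lP_l(U,b)\,t^l/l!=\sum_k\pi_k\exp(x_kUt+w_kb^2t^2/2).$$

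A pair of templates has *type* $(j,J)$ if $P_l\equiv P_l'$ for $l<j$ and $P_l(1,1)=P_l'(1,1)$ for $l<J$. Given a function $g$, a template defines an FMR through

$$\beta_k=x_kg,\qquad\sigma_k^2=1+w_k\langle g,\mu\rangle^2.$$

**Lemma 5** Fix a pair of type $(j,J)$. If $\|g\|_X$ is small enough, the Hellinger distance between the two laws of $(X,Y)$ is at most $C(\|g\|_X^{j-1}\|g\|_G+\|g\|_X^J)$, where $C$ depends only on the templates.

*Proof.* Write $\langle g,X\rangle=b+s\xi$, where $\xi$ is standard normal, $b=\langle g,\mu\rangle$ and $s=\|g\|_G$. It suffices to compare the densities $f,f'$ of $(\xi,Y)$.

For $(b,s)$ near zero, both densities exceed $c\,e^{-0.55(\xi^2+y^2)}$. Their derivatives in $(b,s)$ through order $J$ are bounded by $Ce^{-0.45(\xi^2+y^2)}$. Let $\varphi$ be the standard normal density. By the heat equation, the degree $l$ part of the Taylor series of $f$ at $(b,s)=(0,0)$ is

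$$(-1)^l\varphi(\xi)\varphi^{(l)}(y)P_l(b+s\xi,b)/l! .$$

The difference $P_l-P_l'$ is zero for $l<j$, and it is divisible by $U-b=s\xi$ for $j\le l<J$. Taylor's theorem gives

$$|f-f'|\le C(\|g\|_X^{j-1}s+\|g\|_X^J)\,e^{-0.45(\xi^2+y^2)}.$$

The squared Hellinger distance is at most $\int(f-f')^2/f$, and the result follows. ∎

**Lemma 6** There are pairs of 2-component templates of types $(3,5)$ and $(2,6)$ with $\{x_1,x_2\}\ne\{x_1',x_2'\}$. There is also a pair of type $(2,2K)$ in which one template has $K$ distinct $x_k$ and the other has a single component.

*Proof.* For type $(3,5)$, take $\pi=\pi'=(1/5,4/5)$, $w=w'=(-1,1/4)$ and $x=-x'=(2,-1/2)$. The even $P_l$ agree by symmetry. For both templates, $P_1\equiv0$ and $P_3(1,1)=\sum_k\pi_k(x_k^3+3x_kw_k)=0$.

Type $(2,6)$ is Pearson's observation that 5 moments do not determine a mixture of 2 normals. Here is an exact construction. For real $W$, put $\chi=(2+6W^2)^{1/2}$ and $z=\chi-3W$. By (S.3), the triple $(1,W,z)$ has

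$$\kappa_3=\chi,\qquad\kappa_4=0,\qquad\kappa_5=-\chi(6+12W^2)+W(6+24W^2).$$

Since $12\sqrt6>24$, the continuous function $\kappa_5/\chi^{5/3}$ tends to $-\infty$ as $W\to\pm\infty$. It therefore takes the same value at two distinct values of $W$.

For each of them, use the weights determined by $z$ and set $x_k=\chi^{-1/3}\eta_k$ and $w_k=\chi^{-2/3}(W\eta_k-1)$. Both templates have $P_1\equiv0$. At $(U,b)=(1,1)$, their first 4 formal cumulants are $0,0,1,0$, and their fifth cumulants agree. The set $\{x_1,x_2\}$ determines $\chi$ and $z$ through its product and sum, and hence determines $W$. So the two sets differ.

For type $(2,2K)$ we use Gaussian quadrature, as in Wu and Yang (2020). Let $(\pi_k,x_k)$ be the $K$-point rule for $N(0,1)$, which is exact through degree $2K-1$, and let $w_k=0$. Pair it with the single component $x'=0$, $w'=1$. ∎

The constant $L$ is taken large enough that all weights in these templates are at least $1/L$.

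### S3. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1.* We begin with the lower bound. For a pair of type $(j,J)$ from Lemma 6, choose $g_0$ feasible in (2.1) with $\|g_0\|_X=\min(r_j,\nu^{1/J})/2$. This is possible because shrinking a function preserves feasibility.

Take $g=tg_0$ for a small constant $t$. Both models satisfy the bounds in (A2). By Lemma 5 their Hellinger distance is $O(t\nu)$, so the total variation distance between the two samples is $O(t)$. Their distance in the loss $\ell$ is a positive constant times $t\|g_0\|_X$. The two-point argument, applied to types $(3,5)$ and $(2,6)$, gives the lower rate

$$\max\{\min(r_3,n^{-1/10}),\ \min(r_2,n^{-1/12})\}.$$

Since $r_2\le r_3$ and $n^{-1/10}\le n^{-1/12}$, this equals $\varepsilon_n$.

For the upper bound, we work on an event of probability at least $1-\alpha$ on which the applicable bounds of Lemmas 1 and 2 hold with fixed constants. Write $\varepsilon=\varepsilon_n$, which is at least $n^{-1/6}$ by (2.3).

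At the true parameter, $Q_2\lesssim n^{-1/3}$ and $Q_3\lesssim\nu$. The same bounds therefore hold at $\theta'=\hat\theta$, and Lemma 1 gives

$$|\Delta\kappa_{11}(u)|+|\Delta\kappa_{22}(u)|\lesssim n^{-1/3}\qquad(u\in V,\ \|u\|_G=1), \tag{S.10}$$

$$|\Delta\kappa_{ij}(u_l)|\lesssim\nu\|u_l\|_G^j\qquad(l\le3,\ i\le6,\ j\le3). \tag{S.11}$$

We first treat the norm $\|\cdot\|_G$. Recall that $\kappa_{11}=\langle\bar\beta,Gu\rangle$ and $\kappa_{22}=2\langle\delta,Gu\rangle^2$. Euclidean vectors satisfy

$$\min_\pm|x\pm x'|^2\le|x-x'|\,|x+x'|\le2\|xx^{\rm T}-x'x'^{\rm T}\|_{\rm op}.$$

Apply this to $\Pi\delta$ and $\Pi\delta'$, and use (S.10) and Lemma 1(a). We obtain

$$\|\Delta\bar\beta\|_G+\min_\pm\|\delta\pm\delta'\|_G\lesssim n^{-1/6}. \tag{S.12}$$

The same argument gives (S.12) with the pilot estimate in place of $\hat\theta$. Since $\kappa_1=\langle\bar\beta,\mu\rangle$, (S.11) and (S.12) show that $\|\Delta\bar\beta\|_X\lesssim\varepsilon$.

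Next we show that $d\lesssim\varepsilon$. Note that $|A-B|\le L\|\mu-Gu\|$, and likewise for $\theta'$. Using (S.2), (S.11) and Lemma 2, we have three bounds.

- Lemma 3(b) gives $d\lesssim n^{-1/12}$.
- If $r_2\le n^{-1/12}$, Lemma 4(a) with $u=u_2$ and Lemma 3(c) give $d\lesssim r_2+n^{-1/10}$.
- If $r_3\le n^{-1/12}$, Lemma 4(b) with $u=u_3$ gives $d\lesssim r_3$.

Together they give $d\lesssim\varepsilon$.

It remains to find one labeling that works for both parts of the prediction norm. Suppose first that $\|\delta\|_G\le C_1\varepsilon$, for a large constant $C_1$. Then all four functions $\beta_k-\bar\beta$ and $\beta_k'-\bar\beta'$ are $O(\varepsilon)$ in $\|\cdot\|_G$. The centered intercepts form the set $\{q\pm(q^2+4A^2)^{1/2}\}/2$, which is Lipschitz in $(|A|,q)$. Matching the groups by their intercepts gives $\ell\lesssim\varepsilon$.

Suppose instead that $\|\delta\|_G>C_1\varepsilon$. Label $\hat\theta$ so that $\|\Delta\delta\|_G\lesssim\varepsilon$, and take $u=u_1/\|u_1\|_G$. By (S.12) for the pilot, $|B|\ge\|\delta\|_G/2$. Also $|\Delta B|\lesssim\varepsilon$, so $B'/B\in[1/2,2]$. Since $\nu\le\varepsilon^3$, (S.2) and (S.11) give

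$$|\Delta(zB^3)|+|\Delta(AB)|\lesssim\varepsilon^3.$$

The first term yields $|B|^3|\Delta z|\lesssim\varepsilon^3+B^2\varepsilon$, and hence $\|\delta\|_G|\Delta z|\lesssim\varepsilon$. If $AA'<0$, the second term yields $|\Delta A|\lesssim\varepsilon^2$. Otherwise $|\Delta A|\le d\lesssim\varepsilon$. In both cases,

$$|A\,\Delta z|\le|\Delta q|+|z'\Delta A|\lesssim\varepsilon .$$

Thus $\|\Delta\delta\|_X+\|\delta\|_X|\Delta z|\lesssim\varepsilon$. Finally, $\Delta\beta_k=\Delta\bar\beta+\eta_k'\Delta\delta+(\Delta\eta_k)\delta$ and $|\Delta\eta_k|\le|\Delta z|$. This proves $\ell(\hat\theta,\theta)\lesssim\varepsilon$. ∎

*Proof of Theorem 2.* Under the FLM, every cumulant in (2.6) has population value zero. By Lemma 1, $\Lambda=O_p(1)$ uniformly, so a fixed critical value gives type I error at most $\alpha/2$.

Now let $\theta\in\Theta_K$. Work on an event of probability at least $1-\alpha/2$ on which the applicable bounds of Lemmas 1 and 2 hold, and suppose that the test does not reject. Then the population version of (2.6) is bounded. By (2.4),

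$$\kappa_{22}=2\sum_k\pi_k(c_k-\bar c)^2,\qquad\kappa_{21}=2\sum_k\pi_k(a_k-\bar a)(c_k-\bar c).$$

The first identity and Lemma 1(a) give $\|\beta_k-\bar\beta\|_G\lesssim r_0$ for all $k$.

Put $\tau^2=\sum_k\pi_k(a_k-\bar a)^2$. Lemma 3(a) gives $\tau\lesssim n^{-1/(4K)}$. If $r_2\le n^{-1/(4K)}$, then Lemma 2 and the second identity give

$$\tau^2\le|\kappa_{21}(u_2)|/2+\tau L\|\mu-Gu_2\|\lesssim r_2^2+\tau r_2,$$

so that $\tau\lesssim r_2$. Failure to reject thus implies $\max_{k,l}\|\beta_k-\beta_l\|_X\lesssim\rho_n$. This proves the upper bound for $C$ large enough.

For the lower bound, apply the two-point construction from the previous proof to the pair of type $(2,2K)$. This gives the separation $\min\{r_2,n^{-1/(4K)}\}$, which is at least $\nu^{1/2}$. It therefore remains to obtain $r_0$ when $r_0^2>2\nu$. In that case some $m\ge2$ satisfies $\min\{\lambda_m,(m/n)^{1/2}\}\ge r_0^2/2$.

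We use a standard second moment argument; compare Fan and others (2018), and see Doss and others (2023) for an analogous dimension term in location mixtures. Choose $\psi_1,\dots,\psi_{m-1}$ in the span of $\phi_1,\dots,\phi_m$, orthonormal for $\|\cdot\|_G$ and with $\langle\psi_l,\mu\rangle=0$. For a small constant $t$, put $s^2=t^2\min\{\lambda_m,(m/n)^{1/2}\}$.

Draw $\omega$ uniformly from $\{\pm(m-1)^{-1/2}\}^{m-1}$. Let the regression functions be $\pm s\sum_l\omega_l\psi_l$, with equal weights and error variance $1-s^2$. If $K>2$, split one component into identical copies. The $L^2$ norms are at most $s/\lambda_m^{1/2}\le t$, and the separation is $2s\ge tr_0$.

Let $R_\omega$ be the likelihood ratio of one observation against the FLM with $\beta=0$ and $\sigma=1$. Under that FLM, the scores $\langle\psi_l,X\rangle$ and $Y$ form a standard normal vector. Under each alternative component, only the covariance between the scores and $Y$ changes, to $\pm s\omega$. A Gaussian integral gives

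$$E_0(R_\omega R_{\omega'})=\frac12\sum_\pm\frac1{1\pm s^2\omega^{\rm T}\omega'}=\frac1{1-s^4(\omega^{\rm T}\omega')^2}.$$

For independent $\omega$ and $\omega'$, the product $\omega^{\rm T}\omega'$ is sub-Gaussian with variance proxy $1/(m-1)$. The averaged likelihood ratio of the whole sample therefore has second moment at most

$$E\exp\{6ns^4(\omega^{\rm T}\omega')^2\}\le\{1-12ns^4/(m-1)\}^{-1/2}\le(1-24t^4)^{-1/2}.$$

This tends to 1 as $t\to0$. For small $t$, every test thus has risk at least $1-\alpha$ at separation $tr_0$. ∎
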